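\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sx}{sxdeg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Minimal matrices and optimal block size]{Minimal Hermitian matrices, rank two projections and the optimal size of semi-definite constraints}
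\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the semi-definite formulation of minimality of complex Hermitian $n\times n$ matrices can be reduced. The formulation of Bottazzi and Varela has two real constraints of size $2n$. For $n\geq7$, we prove that every exact real formulation that is affine in the matrix has a constraint of size at least $2n-4$, whatever the finite number of constraints and auxiliary variables. This size is attained. With complex constraints the optimal size is $n-1$.

Additionally, we locate the difficulty by rank. There is an upper bound for the distance to the diagonal matrices that uses only real $2\times2$ constraints and is exact on all rank one Hermitian matrices. For $n\geq7$, exactness on rank two projections already forces size $2n-4$.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $M_n^h(\F)$ be the real space of Hermitian $n\times n$ matrices over $\F=\R$ or $\C$, with the operator norm $\|\cdot\|$. For $A\in M_n^h(\C)$, $n\geq 2$, put
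\[
\delta(A)=\min_{x\in\R^n}\|A+\Diag(x)\|.
\]
The matrix $A$ is called minimal if $\|A\|=\delta(A)$. Minimal matrices give the initial velocities of short curves in flag manifolds \cite{dmr}, and they were characterized in \cite{alrv}.

In \cite[Proposition 2]{BV}, following Overton \cite{overton}, Bottazzi and Varela express the condition $\delta(A)\leq w$ as the existence of $x\in\R^n$ such that
\begin{equation}\label{standard}
wI_{2n}\pm\begin{bmatrix}\re A+\Diag(x)&-\im A\\ \im A&\re A+\Diag(x)\end{bmatrix}\geq0,
\end{equation}
with real and imaginary parts taken entrywise. They also solve the problem explicitly for rank one matrices \cite[Theorem 8]{BV}. Their characterizations of minimality were later extended to C$^*$-subalgebras and to real subspaces in \cite{BV2,BV3}.

One may ask whether the two large blocks in \eqref{standard} can be replaced by many smaller ones. The following invariant, introduced over $\R$ by Averkov \cite{averkov}, makes the question precise.

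\begin{definition}\label{def sx}
Let $C$ be a subset of a finite dimensional real vector space. Its semidefinite extension degree $\sx_\F(C)$ is the least $d\geq1$ such that
\begin{equation}\label{lift}
C=\{a:\ \text{there is }y\in\R^m\text{ with }L_1(a,y)\geq0,\dots,L_N(a,y)\geq0\}
\end{equation}
for some $m$, $N$ and some affine maps $L_l$ with values in $M_d^h(\F)$. It is $\infty$ if there is no such $d$.
\end{definition}

The main result of the present work concerns $\cE_n=\{(A,w):\delta(A)\leq w\}$. We prove in Theorem \ref{thm exact} that
\begin{equation}\label{main}
\sx_\R(\cE_n)=2n-4\quad\text{and}\quad\sx_\C(\cE_n)=n-1\qquad(n\geq7).
\end{equation}
Thus the block size in \eqref{standard} can be lowered by exactly four. The same values hold for the distance to any space of real diagonal matrices that contains $I$.

The lower bound also shows that the rank one case is exceptional. A subset of $\cE_n$ of real degree at most $2$ contains $(A,\delta(A))$ for every rank one $A$ (Theorem \ref{thm rank one}). For $n\geq7$, a subset that does the same for the rank two projections has real degree at least $2n-4$ (Theorem \ref{thm lower}). Theorem \ref{thm ranks} gives the corresponding exact sizes in higher rank.

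Lower bounds for the extension degree were obtained by Fawzi \cite{fawzi1}, Averkov \cite{averkov} and Saunderson \cite{saunderson} from neighborliness properties of convex sets. As \cite{saunderson} shows, this obstruction depends only on the length of the chains of faces in each block. That length is the same for real and complex blocks of equal size, so the obstruction cannot give more than $n-1$ here. The cost of passing from complex to real programs is studied in \cite{GJ,wang}. For the related positive semidefinite rank, which measures a single block, Lee, Wei and de Wolf \cite{LWW} found matrices whose real and complex values have a ratio tending to $\sqrt2$. In \eqref{main} the ratio tends to $2$, with any number of blocks allowed.

Our starting point is the correspondence between representations \eqref{lift} and sums of squares, due to Gouveia, Parrilo and Thomas \cite{GPT} and Scheiderer \cite{sch1,sch2}. The idea of expanding such sums at a generic point comes from \cite{sch1} and \cite{fawzi2}. Closed plane polygons are used in the proof of \cite[Theorem 8]{BV} to produce orthogonal vectors with the same moduli. We add a rigidity property of these polygons, which determines the first order behavior of a hypothetical block of size $2n-5$. We then show that no smooth map has that behavior on an open set.

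The paper has three further parts. Section \ref{sec upper} constructs formulations with smaller blocks and treats rank one. Section \ref{sec polygons} proves the rigidity property. Section \ref{sec lower} contains the lower bound and the exact values.

We finish this section with some notation. We write $\ip xy=\sum_jx_j\overline{y_j}$ and $|v|^2=(|v_1|^2,\dots,|v_n|^2)$. The canonical basis is $\{e_j\}$, the unit circle is $\T$, and $P_S$ is the orthogonal projection onto $S$. Spans are complex unless stated otherwise. Let $\cP_{n,k}$ be the set of orthogonal projections of rank $k$ in $M_n^h(\C)$, and let
\[
\cK_n=\{A:\delta(A)\leq\tfrac12\},\qquad
\cM_{n,k}=\{P\in\cP_{n,k}:\delta(P)=\tfrac12\}.
\]
Since $\|P-\frac12I\|=\frac12$, every projection lies in $\cK_n$, and $P\in\cM_{n,k}$ means that $P-\frac12I$ is minimal. For a real subspace $\cW\subset M_n^h(\C)$ put
\[
\cE_\cW=\{(A,w):\|A+W\|\leq w\text{ for some }W\in\cW\}.
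\]

In \eqref{lift} we may use blocks smaller than $d$, by adding zero rows and columns. We may also impose any family of affine equations, because it reduces to a finite family and each equation is a pair of $1\times1$ inequalities. Affine preimages do not increase the degree.

We use standard facts on semialgebraic sets \cite{BCR}. They are stable under first order definitions, and semialgebraic surjections have semialgebraic sections. On a smooth semialgebraic manifold, a semialgebraic map is smooth on a dense open set, and a semialgebraic subset with empty interior is nowhere dense.

\section{Semi-definite formulations with smaller blocks}\label{sec upper}

We begin with two elementary lemmas.

\begin{lemma}\label{lem conversion}
If $d\geq2$ and $\sx_\C(C)\leq d$, then $\sx_\R(C)\leq2d-2$.
\end{lemma}

\begin{proof}
Given $a,b\in\C^d$, multiply $a$ by a unimodular scalar that makes $a_1$ real, and $b$ by one that makes $b_2$ real. This preserves $|\ip ab|$. Each of $\re\ip ab$ and $\im\ip ab$ is now a sum of $1+1+2(d-2)$ products of a real function of $a$ and a real function of $b$. Hence there are maps $\alpha_l,\beta_l:\C^d\to\R^{2d-2}$ with
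\[
|\ip ab|^2=\ip{\alpha_1(a)}{\beta_1(b)}^2+\ip{\alpha_2(a)}{\beta_2(b)}^2 .
\]
It follows that $Y\in M_d^h(\C)$ is positive semidefinite if and only if there are $R_1,R_2\geq0$ in $M_{2d-2}^h(\R)$ such that
\[
\ip{Yb}b=\sum_{l=1}^2\ip{R_l\beta_l(b)}{\beta_l(b)}\quad\text{for all }b\in\C^d.
\]
Indeed, sufficiency is clear, and for $Y=\sum_r a^r(a^r)^*$ we take $R_l=\sum_r\alpha_l(a^r)\alpha_l(a^r)^t$. These equations are linear in $(Y,R_1,R_2)$, so we can apply them to each block of \eqref{lift}.
\end{proof}

\begin{lemma}\label{lem compact}
Let $\mathcal Q$ be a compact set of positive definite Hermitian forms on $\C^m$. There are $\xi_1,\dots,\xi_N\in\C^m$ such that every $Q\in\mathcal Q$ can be written as $Q(r)=\sum_lc_l|\ip r{\xi_l}|^2$ with $c_l\geq0$.
\end{lemma}

\begin{proof}
Cover $\mathcal Q$ by finitely many simplices with positive definite vertices, and take an eigenbasis of each vertex.
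\end{proof}

Let $\cU$ be the set of orthonormal pairs $(u,v)$ in $\C^n$. For a projection $P$ and $(u,v)\in\cU$ define
\[
s(P;u,v)=1-\ip{Pu}u+\ip{Pv}v=\|(I-P)u\|^2+\|Pv\|^2 .
\]
Put $d_k=2$ for $k\in\{0,1,n-1,n\}$, and $d_k=\max\{k,n-k\}+1$ for $2\leq k\leq n-2$.

\begin{proposition}\label{prop sos}
For $0\leq k\leq n$ there are finitely many maps $\alpha_l:\cP_{n,k}\to\C^{d_k}$ and $\beta_l:\cU\to\C^{d_k}$ such that
\begin{equation}\label{sos upper}
s(P;u,v)=\sum_l|\ip{\alpha_l(P)}{\beta_l(u,v)}|^2 .
\end{equation}
\end{proposition}

\begin{proof}
No continuity is required, so we may split $\cP_{n,k}$ or $\cU$ into finitely many pieces, work on each piece and extend the maps by zero. For $k=0,n$ we have $s=1$.

Let $2\leq k\leq n-2$. In a basis matrix of the range of $P$, choose a $k\times k$ minor of largest modulus. This splits $\cP_{n,k}$ into finitely many pieces. On each one, after permuting coordinates, the range is $\{(x,Gx):x\in\C^k\}$ with $|G_{ij}|\leq1$, by Cramer's rule. Write $u=(u',u'')\in\C^k\oplus\C^{n-k}$ and $r=u''-Gu'$. Lemma \ref{lem compact} gives
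\begin{align*}
\|(I-P)u\|^2&=\ip{(I+GG^*)^{-1}r}r\\
&=\sum_lc_l(G)\Big|\ip{u''}{\xi_l}-\sum_{j=1}^k\ip{Ge_j}{\xi_l}u'_j\Big|^2 .
\end{align*}
Inside each modulus there are $k+1$ products of a function of $P$ and a function of $u$. The same argument for $I-P$ treats $\|Pv\|^2$ with $n-k+1$ products.

Let $k=1$ and $P=hh^*$. The compact sets $\{|u_j|^2\geq1/n\}$ cover $\cU$. On the $j$-th one put $r=u_jh-h_ju\in e_j^\perp$. Since $u\perp v$,
\[
s(P;u,v)=1-|\ip hu|^2+|\ip hv|^2=|u_j|^{-2}\ip{(I-uu^*+vv^*)r}r .
\]
The kernel of $I-uu^*+vv^*\geq0$ is $\C u$, so this form is positive definite on $e_j^\perp$. By Lemma \ref{lem compact},
\[
s(P;u,v)=\sum_lc_l(u,v)\,\big|u_j\ip h{\xi_l}-h_j\ip u{\xi_l}\big|^2,
\]
with two products inside each modulus. The case $k=n-1$ follows from $s(I-P;u,v)=s(P;v,u)$.
\end{proof}

\begin{proposition}\label{prop cone}
Let $\cW\subset M_n^h(\C)$ be a real subspace containing $I$, let $\emptyset\neq J\subset\{0,\dots,n\}$ and put $d=\max_{k\in J}d_k$. There is a convex cone $\Gamma\subset\cE_\cW$ that contains $\cW\times\{0\}$ and $\cP_{n,k}\times\{\frac12\}$ for all $k\in J$, and satisfies
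\[
\sx_\C(\Gamma)\leq d,\qquad\sx_\R(\Gamma)\leq2d-2 .
\]
If $J=\{0,\dots,n\}$, then $\Gamma=\cE_\cW$.
\end{proposition}

\begin{proof}
Extending maps by zero, we obtain one identity \eqref{sos upper}, with values in $\C^d$, for all ranks in $J$. Let $\Gamma$ be the set of $(A,w)$ for which there are $W\in\cW$ and $R_l\geq0$ in $M_d^h(\C)$ such that
\[
2w-\ip{(A+W)u}u+\ip{(A+W)v}v=\sum_l\ip{R_l\beta_l(u,v)}{\beta_l(u,v)}
\]
for all $(u,v)\in\cU$. This is a convex cone containing $\cW\times\{0\}$. The bounds on its degree follow from its definition and Lemma \ref{lem conversion}. The choice $R_l=\alpha_l(P)\alpha_l(P)^*$ gives $(P,\frac12)\in\Gamma$.

If $(A,w)\in\Gamma$, then $\lambda_{\max}(A+W)-\lambda_{\min}(A+W)\leq2w$. Adding a multiple of $I$ to $W$ gives $(A,w)\in\cE_\cW$.

Finally, let $J=\{0,\dots,n\}$ and $\|A+W\|\leq w$. If $w=0$, then $A\in\cW$. If $w>0$, the matrix $(A+W+wI)/(2w)$ lies between $0$ and $I$, so it is a convex combination of projections. In both cases $(A,w)\in\Gamma$.
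\end{proof}

\begin{theorem}\label{thm rank one}
For every $n\geq2$ there is a convex cone $\Gamma\subset\cE_n$ with $\sx_\R(\Gamma)\leq2$ that contains $(A,\delta(A))$ for every rank one $A\in M_n^h(\C)$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop cone} to the real diagonal matrices, with $J=\{1,n-1\}$. For every unit vector $g$, the cone $\Gamma$ contains $(\pm gg^*,\frac12)$ and $(\pm(2gg^*-I),1)$. It suffices to consider $A=\pm hh^*$ with $\|h\|=1$ and $A$ not diagonal.

If $|h_j|^2\leq\frac12$ for all $j$, then $\delta(A)=\frac12$ by \cite[Theorem 8(2)]{BV}, and we are done. Otherwise, up to a phase, $h=ce_j+bf$, where $f\perp e_j$ is a unit vector and $c>b>0$. The matrix
\[
M=hh^*-b^2I+(1-2c^2)e_je_j^*
\]
is minimal by \cite[Theorem 8(1)]{BV}. It acts as $bc\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ on $\spn\{e_j,f\}$ and as $-b^2I$ on the orthogonal complement. Hence $\delta(A)=bc$. Moreover, $M/(bc)$ is a convex combination of $2g_+g_+^*-I$ and $I-2g_-g_-^*$, where $g_\pm=(e_j\pm f)/\sqrt2$. Therefore $(\pm M,bc)\in\Gamma$, and so $(A,bc)\in\Gamma$.
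\end{proof}

\section{Orthogonal vectors with the same moduli}\label{sec polygons}

Throughout this section $n\geq7$. We identify the Grassmannian $\mathcal G$ of complex two dimensional subspaces of $\C^n$ with $\cP_{n,2}$, and put
\[
\mathcal F=\{(S,u):S\in\mathcal G,\ u\in S,\ u\neq0\}.
\]
The projection $\mathcal F\to\mathcal G$ is open. We call $S$ \emph{generic} if no nonzero vector of $S$ has two zero coordinates. Equivalently, any $n-2$ coordinates are independent linear forms on $S^\perp$. Generic subspaces form a dense open subset of $\mathcal G$.

\begin{lemma}\label{lem rank}
Let $S$ be generic and let $c\in\R^n$ have exactly $\mu$ nonzero entries. The form $\sum_jc_j|v_j|^2$ has rank at least $\min\{\mu,3\}$ on $S^\perp$.
\end{lemma}

\begin{proof}
If $\mu\leq n-2$, the rank is $\mu$. Restriction to a hyperplane lowers the rank of a Hermitian form by at most $2$. If $\mu=n-1$, the coordinates in the support of $c$ embed $S^\perp$ as a hyperplane of $\C^{n-1}$, so the rank is at least $n-3$. If $\mu=n$, it is at least $n-4\geq3$.
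\end{proof}

The next result says that, for an open set of pairs $(S,u)$, the vectors $v\in S^\perp$ with $|v|^2=|u|^2$ satisfy only the obvious Hermitian equations.

\begin{proposition}\label{prop polygons}
There are a nonempty open set $\Omega\subset\mathcal F$ and an open ball $B\subset\R^{n-4}$ such that every $(S,u)\in\Omega$ has the following properties.
\begin{enumerate}
\item $S$ is generic and $u_j\neq0$ for all $j$.
\item There is a real analytic map $v:B\to S^\perp$, with $|v(\theta)|^2=|u|^2$ for all $\theta$, such that every Hermitian form on $S^\perp$ vanishing on $v(B)$ is of the type
\begin{equation}\label{obvious}
\sum_{j=1}^nc_j|v_j/u_j|^2,\qquad c\in\R^n,\quad\sum_{j=1}^nc_j=0 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We work in the coordinates $w_j=v_j/u_j$. We first study one subspace, given by two quadrilaterals, and then perturb it.

\emph{Step 1.} Put $z=(w_5,\dots,w_n)$, $\ell=w_5+\frac12w_6$, $\ell'=w_5+\frac13w_6$ and
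\[
V_0=\{w\in\C^n:\ w_1+w_2+\ell=0,\quad w_3+w_4+\ell'=0\}.
\]
For $z=(e^{\ii\theta_1},\dots,e^{\ii\theta_{n-4}})$, both $|\ell|$ and $|\ell'|$ lie in $(0,2)$. Define the positive functions $\sigma=(4|\ell|^{-2}-1)^{1/2}$ and $\sigma'=(4|\ell'|^{-2}-1)^{1/2}$, and set
\[
w_{1,2}=-\tfrac12\ell\,(1\mp\ii\sigma),\qquad w_{3,4}=-\tfrac12\ell'(1\mp\ii\sigma').
\]
This gives a real analytic map $\theta\mapsto w(\theta)\in V_0\cap\T^n$. We claim that, for any open ball $B$, the Hermitian forms on $V_0$ vanishing on $w(B)$ form a real space of dimension at most $n-1$.

Together with $z$, the functions $a=w_1-w_2$ and $b=w_3-w_4$ are linear coordinates on $V_0$. So every Hermitian form on $V_0$ is
\[
H=q(z)+r|a|^2+r'|b|^2+\re\big(a\overline{\rho(z)}\big)+\re\big(b\overline{\rho'(z)}\big)+\re(\gamma a\overline b),
\]
where $q$ is Hermitian, $\rho,\rho'$ are linear, $r,r'\in\R$ and $\gamma\in\C$. On $w(B)$ we have $a=\ii\sigma\ell$ and $b=\ii\sigma'\ell'$, and therefore
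\begin{equation}\label{four terms}
\begin{split}
H={}&\big[q+r(4-|\ell|^2)+r'(4-|\ell'|^2)\big]\\
&-\sigma\im(\ell\overline\rho)-\sigma'\im(\ell'\overline{\rho'})+\sigma\sigma'\re(\gamma\ell\overline{\ell'}).
\end{split}
\end{equation}

Since $\overline{w_j}=1/w_j$, the coefficients of $1,\sigma,\sigma',\sigma\sigma'$ are Laurent polynomials in $z$, and $\sigma^2,(\sigma')^2$ belong to $\C(z)$. We regard $\C(z)$ as a subfield of the field of fractions of the analytic functions on $B$. With $\zeta=w_6/w_5$,
\[
|\ell|^2=\Big(1+\frac\zeta2\Big)\Big(1+\frac1{2\zeta}\Big),\qquad
|\ell'|^2=\Big(1+\frac\zeta3\Big)\Big(1+\frac1{3\zeta}\Big).
\]
At $\zeta=-2$ the first expression has a simple zero and the second equals $5/18$. Thus $\sigma^2$ and $(\sigma\sigma')^2$ have simple poles along $\zeta=-2$. Likewise $(\sigma')^2$ has a simple pole along $\zeta=-3$. None of these three functions is a square in $\C(z)$, so $1,\sigma,\sigma',\sigma\sigma'$ are linearly independent over $\C(z)$. If $H$ vanishes on $w(B)$, the four coefficients in \eqref{four terms} are therefore zero.

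In particular, $\ell\overline\rho=\overline\ell\rho$ as Laurent polynomials, where $\overline\ell$ stands for $(\frac12w_5+w_6)/(w_5w_6)$. This last function does not vanish at the points of $(\C\setminus\{0\})^{n-4}$ where $\ell=0$. Hence $\rho$ is a multiple of $\ell$, and the factor is real because $\im(\ell\overline\rho)=0$. In the same way $\rho'\in\R\ell'$. The last coefficient is $\im(\ell\overline{\rho''})$ with $\rho''=-\ii\overline\gamma\ell'$, so $\rho''\in\R\ell$ and $\gamma=0$. Finally, $r$ and $r'$ determine $q$ up to a Hermitian form vanishing on $\T^{n-4}$, that is, up to a diagonal form of trace zero. The dimension is at most $2+2+(n-5)=n-1$, as claimed.

\emph{Step 2.} A subspace $V$ of codimension two near $V_0$ is given by two equations with nearby coefficients. At $w(0)$, the numbers $w_1,w_2$ are independent over $\R$, and so are $w_3,w_4$. Hence the four real equations of $V_0$ have an invertible Jacobian with respect to the arguments of $w_1,\dots,w_4$. The analytic implicit function theorem gives a ball $B$ around $0$ and maps $w_V:B\to V\cap\T^n$, analytic in $(V,\theta)$, with $w_{V_0}=w$.

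By Step 1, finitely many of the matrices $w(\theta)w(\theta)^*$, $\theta\in B$, have a real span of dimension at least $(n-2)^2-(n-1)$. This is an open condition. So for all $V$ in an open neighborhood $\mathcal V$ of $V_0$, the Hermitian forms on $V$ vanishing on $w_V(B)$ form a space of dimension at most $n-1$.

\emph{Step 3.} The space $V_0$ is the orthogonal complement of the vectors
\[
(1,1,1,1,2,\tfrac56,0,\dots,0)\quad\text{and}\quad g=(1,1,0,0,1,\tfrac12,0,\dots,0).
\]
Replace the zeros of the first one by a small $\varepsilon>0$, and call the result $p$. Let $u_j=\sqrt{p_j}$ and $S=\spn\{u,(g_j/u_j)_j\}$. Then
\[
V(S,u):=\{w:(u_jw_j)_j\in S^\perp\}=\{p,g\}^\perp\in\mathcal V .
\]
Thus the pairs $(S,u)$ with all $u_j\neq0$ and $V(S,u)\in\mathcal V$ form a nonempty open set. Let $\Omega$ be its part where $S$ is generic, and put $v(\theta)_j=u_j\,w_{V(S,u)}(\theta)_j$. The forms \eqref{obvious} vanish on $v(B)$. By Lemma \ref{lem rank} they form a space of dimension $n-1$ on $S^\perp$, so by Step 2 there are no others.
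\end{proof}

For a real subspace $\Pi\subset\C^n$, we write $\ip\Pi v=\{\ip yv:y\in\Pi\}$. This is a real subspace of $\C$.

\begin{lemma}\label{lem rigid}
Let $(S,u)\in\Omega$, and let $\Pi_1,\dots,\Pi_N$ be real subspaces of $\C^n$ containing $S$, with $\dim_\R(\Pi_l/S)\geq2$. Suppose that for each $v\in S^\perp$ with $|v|^2=|u|^2$ there is an $l$ with $\ip{\Pi_l}v\neq\C$. Then, for some $l$ and some $i\neq j$, the space $\Pi_l\cap\spn\{e_i,e_j\}$ has real dimension $2$ and all its elements $y$ satisfy
\[
|y_iu_i|=|y_ju_j| .
\]
\end{lemma}

\begin{proof}
For $y,y'\in\C^n$ consider the Hermitian form
\[
H_{y,y'}(v)=\im\big(\ip yv\overline{\ip{y'}v}\big),\qquad v\in S^\perp .
\]
It has rank at most $2$ and is real bilinear and alternating in $(y,y')$. It is zero exactly when $y,y'$ are dependent over $\R$ modulo $S$. Indeed, if they are independent over $\C$ modulo $S$, both inner products can be prescribed. If $y'\equiv\lambda y$ modulo $S$, the form is $-(\im\lambda)|\ip yv|^2$.

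By hypothesis, the closed sets
\[
\{\theta\in B:H_{y,y'}(v(\theta))=0\text{ for all }y,y'\in\Pi_l\}
\]
cover $B$. One of them has interior, and so equals $B$ by analyticity. Let $\Pi$ be the corresponding subspace. By Proposition \ref{prop polygons} and Lemma \ref{lem rank}, each $H_{y,y'}$ with $y,y'\in\Pi$ is a real multiple of one of the forms
\[
D_{ij}(v)=|v_i/u_i|^2-|v_j/u_j|^2,\qquad i\neq j .
\]
Fix $y\in\Pi\setminus S$. The real linear map $y'\mapsto H_{y,y'}$ on $\Pi$ has kernel $S+\R y$. Its image lies in a finite union of lines, so it has dimension at most one. Hence $\dim_\R(\Pi/S)=2$. There is thus a single pair $i,j$ such that $H_{y,y'}$ is a nonzero multiple of $D_{ij}$ for every basis $y,y'$ of $\Pi$ modulo $S$.

The radical of $D_{ij}$ is $\{v\in S^\perp:v_i=v_j=0\}$, of codimension two in $S^\perp$. It contains $\{v\in S^\perp:v\perp y,y'\}$, so these two spaces coincide. Therefore $\Pi\subset S+\spn\{e_i,e_j\}$. This sum is direct because $S$ is generic, and so $\Pi\cap\spn\{e_i,e_j\}$ has real dimension $2$.

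Given $y\neq0$ in this intersection, complete it to a basis $y,y'$ of $\Pi$ modulo $S$. Choose $v\in S^\perp$ with $v_i=\overline{y_j}$ and $v_j=-\overline{y_i}$. Then $\ip yv=0$, hence $D_{ij}(v)=0$, which is the stated equality.
\end{proof}

\section{Rank two projections and the optimal block size}\label{sec lower}

\subsection{The lower bound}
We need the following form of the factorization theorem; see \cite{GPT} and \cite[Section 2]{sch2}. We recall its short proof.

\begin{lemma}\label{lem factor}
Let $C\neq\emptyset$ satisfy $\sx_\R(C)\leq d$. There are finitely many semialgebraic maps $\alpha_l:C\to\R^d$ with the following property. For every affine function $f$ that is nonnegative on $C$, there are $\beta_l\in\R^d$ such that
\[
f(a)=\sum_l\ip{\alpha_l(a)}{\beta_l}^2\qquad\text{for all }a\in C.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of feasible pairs $(a,y)$ in \eqref{lift}, and let $z_0$ be a point of its relative interior. Then $L_l(z)$ vanishes on $\ker L_l(z_0)$ for every $z\in Z$, and hence for every $z$ in the affine hull of $Z$. Restrict to this affine hull and compress each $L_l$ to the range of $L_l(z_0)$. The resulting description of $Z$ is strictly feasible. Semi-definite duality gives $c\geq0$ and $B_l\geq0$ such that
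\[
f(a)=c+\sum_l\tr\big(B_lL_l(a,y)\big)\qquad\text{on }Z.
\]
Choose a semialgebraic map $y(a)$ with $(a,y(a))\in Z$. Since $\tr(BL)=\sum_{r,t}\ip{L^{1/2}e_r}{B^{1/2}e_t}^2$, we can take the maps $L_l(a,y(a))^{1/2}e_r$, each repeated $d$ times, together with the constant map $e_1$.
\end{proof}

\begin{theorem}\label{thm lower}
Let $n\geq7$ and $\cM_{n,2}\subset C\subset\cK_n$. Then $\sx_\R(C)\geq2n-4$.

In particular, if $\Gamma\subset\cE_n$ contains $(P,\delta(P))$ for every rank two projection $P$, then $\sx_\R(\Gamma)\geq2n-4$.
\end{theorem}

\begin{proof}
The second statement follows by taking $C=\{A:(A,\frac12)\in\Gamma\}$. For the first, suppose that $\sx_\R(C)\leq d=2n-5$.

If $|u|^2=|v|^2$, then $\ip{Au}u-\ip{Av}v$ does not depend on the diagonal of $A$. Hence
\begin{equation}\label{witness}
\ip{Au}u-\ip{Av}v\leq2\delta(A)\|u\|^2 .
\end{equation}
Let $\Omega$ be as in Proposition \ref{prop polygons}, and let $O$ be its image in $\mathcal G$. For $(S,u)\in\Omega$ there is $v\in S^\perp$ with $|v|^2=|u|^2$. So \eqref{witness} gives $P_S\in\cM_{n,2}\subset C$.

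Also by \eqref{witness}, the affine function $\|u\|^2-\ip{Au}u+\ip{Av}v$ is nonnegative on $C$ whenever $|u|^2=|v|^2$. For all such $u,v$ and all $S\in O$, Lemma \ref{lem factor} gives
\begin{equation}\label{sos lower}
\|(I-P_S)u\|^2+\|P_Sv\|^2=\sum_l\ip{\alpha_l(S)}{\beta_l(u,v)}^2,
\end{equation}
with finitely many semialgebraic maps $\alpha_l$ taking values in $\R^d$.

Shrinking $O$ and $\Omega$, we may assume that both are semialgebraic, and that each $\alpha_l$ is smooth on $O$ and either identically zero or nowhere zero. We discard the zero maps. For $X\in M_n(\C)$ and $S\in O$ define
\begin{align*}
\partial_X\alpha_l(S)&=\frac{d}{dt}\Big|_{t=0}\alpha_l(e^{tX}S),\\
N_l(S)&=\{X\in M_n(\C):\partial_X\alpha_l(S)\in\R\,\alpha_l(S)\}.
\end{align*}
The set $N_l(S)$ is a real subspace of codimension at most $d-1=2n-6$. It contains every $X$ with $XS\subset S$. Let $\mathcal A_{ij}\cong M_2(\C)$ be the space of matrices supported on $\{i,j\}\times\{i,j\}$.

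\emph{Step 1. For each $(S,u)\in\Omega$ there are $l$ and $i\neq j$ such that}
\begin{equation}\label{rigid}
\begin{gathered}
\{X\in N_l(S)\cap\mathcal A_{ij}:Xu=0\}\ \text{ has real dimension }2,\\
\text{and its elements satisfy }|X_{ij}|=|X_{ji}| .
\end{gathered}
\end{equation}

Choose a unit vector $\eta\in S$ orthogonal to $u$, and put
\[
\Pi_l=\{y\in\C^n:y\eta^*\in N_l(S)\}.
\]
Then $S\subset\Pi_l$ and $\dim_\R(\Pi_l/S)\geq(2n-4)-(2n-6)=2$.

Let $v\in S^\perp$ satisfy $|v|^2=|u|^2$. The left side of \eqref{sos lower} vanishes at $S$, so $\ip{\alpha_l(S)}{\beta_l(u,v)}=0$ for all $l$. For $y\in\C^n$, the subspace $S_t=e^{ty\eta^*}S$ is spanned by $u$ and a vector $\eta+ty+O(t^2)$. At $S_t$, the left side of \eqref{sos lower} is therefore $t^2|\ip yv|^2+O(t^3)$. Comparing the coefficients of $t^2$, we obtain
\[
|\ip yv|^2=\sum_l\varphi_l(y)^2,\qquad
\varphi_l(y)=\ip{\partial_{y\eta^*}\alpha_l(S)}{\beta_l(u,v)} .
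\]
Each $\varphi_l$ is real linear and vanishes on both $\Pi_l$ and $v^\perp$. Some $\varphi_l$ is nonzero. For that $l$ we have $\Pi_l+v^\perp\neq\C^n$, that is, $\ip{\Pi_l}v\neq\C$. So Lemma \ref{lem rigid} applies and provides $l,i,j$.

The matrices $X\in\mathcal A_{ij}$ with $Xu=0$ are
\[
X=y\,(u_je_i^*-u_ie_j^*),\qquad y\in\spn\{e_i,e_j\}.
\]
The functional $u_je_i^*-u_ie_j^*$ vanishes at $u$. It does not vanish on $S$, because $S$ is generic. Hence it agrees on $S$ with $\lambda\eta^*$ for some $\lambda\neq0$. It follows that $X\in N_l(S)$ if and only if $\lambda y\in\Pi_l$. Since $X_{ij}=-y_iu_i$ and $X_{ji}=y_ju_j$, this proves \eqref{rigid}.

For fixed $l,i,j$, condition \eqref{rigid} defines a semialgebraic subset of $\Omega$. These finitely many sets cover $\Omega$, so one of them contains a nonempty open set $\Omega'$. Let $O'$ be the image of $\Omega'$ in $\mathcal G$. We write $\alpha=\alpha_l$ and $N=N_l$ for this choice, and relabel $(i,j)$ as $(1,2)$.

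\emph{Step 2. The matrix $e_1e_1^*$ belongs to $N(S)$ for every $S\in O'$.}

Fix $S\in O'$. The map $u\mapsto(u_1,u_2)$ is an isomorphism from $S$ onto $\C^2$. So, as $u$ varies with $(S,u)\in\Omega'$, the number $\tau=-u_2/u_1$ fills a nonempty open subset of $\C\setminus\{0\}$. For $X\in\mathcal A_{12}$, the equation $Xu=0$ means that $X_{11}=\tau X_{12}$ and $X_{22}=X_{21}/\tau$. By \eqref{rigid}, for each such $\tau$ there is a real linear isometry $T_\tau$ of $\C$ with
\[
\begin{bmatrix}\tau z&z\\ T_\tau z&\tau^{-1}T_\tau z\end{bmatrix}\in N(S)\cap\mathcal A_{12}
\qquad\text{for all }z\in\C .
\]
Let $X\mapsto\re\sum_{p,q=1}^2g_{pq}X_{pq}$ be any real functional on $\mathcal A_{12}$ that annihilates $N(S)\cap\mathcal A_{12}$. Then
\[
\re\big((g_{11}\tau+g_{12})z\big)=-\re\big((g_{21}+g_{22}\tau^{-1})T_\tau z\big).
\]
Taking the maximum over $|z|=1$, multiplying by $|\tau|$ and squaring gives
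\[
|g_{11}\tau^2+g_{12}\tau|^2=|g_{21}\tau+g_{22}|^2 .
\]
This holds on an open set, so it is an identity of polynomials in $\tau,\overline\tau$. The coefficient of $\tau^2\overline\tau^{\,2}$ shows that $g_{11}=0$. Every such functional thus vanishes at $e_1e_1^*$, which proves the claim.

\emph{Step 3. The contradiction.}

Put $\widehat\alpha=\alpha/\|\alpha\|$, so that $N(S)=\{X:\partial_X\widehat\alpha(S)=0\}$. Let
\[
\Delta_t=e^{te_1e_1^*}=\Diag(e^t,1,\dots,1)
\]
and fix $(S_0,u)\in\Omega'$. By Step 2, $\widehat\alpha(\Delta_tS)=\widehat\alpha(S)$ for all $S$ near $S_0$ and all small $t$. Fix such a $t>0$ with $(\Delta_tS_0,\Delta_tu)\in\Omega'$.

By \eqref{rigid} there is $X\in N(S_0)\cap\mathcal A_{12}$ with $Xu=0$ and $|X_{12}|=|X_{21}|=1$. Put $X'=\Delta_tX\Delta_t^{-1}\in\mathcal A_{12}$. For small $r\in\R$,
\[
\widehat\alpha(e^{rX'}\Delta_tS_0)=\widehat\alpha(\Delta_te^{rX}S_0)=\widehat\alpha(e^{rX}S_0).
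\]
Hence $X'\in N(\Delta_tS_0)$. Also $X'\Delta_tu=0$, so \eqref{rigid} at $(\Delta_tS_0,\Delta_tu)$ gives $|X'_{12}|=|X'_{21}|$. But $|X'_{12}|=e^t$ and $|X'_{21}|=e^{-t}$, a contradiction.
\end{proof}

\subsection{The exact values}
We can now prove \eqref{main}.

\begin{theorem}\label{thm exact}
Let $n\geq7$, and let $\cW\subset M_n^h(\C)$ be a real subspace of diagonal matrices with $I\in\cW$. Then
\[
\sx_\R(\cE_\cW)=2n-4\qquad\text{and}\qquad\sx_\C(\cE_\cW)=n-1 .
\]
In particular, this holds for $\cE_n$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop cone} with $J=\{0,\dots,n\}$, since $\max_kd_k=n-1$. The section $\{A:(A,\frac12)\in\cE_\cW\}$ contains every projection and is contained in $\cK_n$. Theorem \ref{thm lower} then gives the real lower bound. If the complex degree were at most $n-2$, Lemma \ref{lem conversion} would give real degree at most $2n-6$, which is impossible.
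\end{proof}

After a unitary conjugation, Theorem \ref{thm exact} covers minimality relative to every commutative C$^*$-subalgebra of $M_n(\C)$ that contains $I$. For $\cW=\R I$ it concerns the function $\frac12(\lambda_{\max}-\lambda_{\min})$.

\begin{theorem}\label{thm ranks}
Let $2\leq k\leq n-2$ and suppose that $m=\max\{k,n-k\}\geq5$. Among the sets $C$ with $\cM_{n,k}\subset C\subset\cK_n$, the least value of $\sx_\R(C)$ is $2m$ and the least value of $\sx_\C(C)$ is $m+1$. Both are attained by a set containing all of $\cP_{n,k}$.
\end{theorem}

\begin{proof}
For the upper bounds, apply Proposition \ref{prop cone} to the real diagonal matrices with $J=\{k\}$, and take the section $w=\frac12$.

For the lower bounds we may assume that $m=n-k$, replacing $C$ by $I-C$ if necessary. Let
\[
C'=\{A\in M_{m+2}^h(\C):A\oplus I_{k-2}\in C\}.
\]
Since $\delta(A\oplus I_{k-2})=\delta(A)$, we have $\cM_{m+2,2}\subset C'\subset\cK_{m+2}$. Theorem \ref{thm lower} gives $\sx_\R(C)\geq\sx_\R(C')\geq2m$. Lemma \ref{lem conversion} then gives $\sx_\C(C)\geq m+1$.
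\end{proof}

\begin{remark}
The lower bounds concern exact formulations in which the complex Hermitian matrix enters affinely, as it does in \eqref{standard}. They do not cover approximate formulations, programs built from $A$ in a non-affine way, or the problem restricted to real symmetric matrices. For $4\leq n\leq6$, Proposition \ref{prop cone} still gives the upper bounds in \eqref{main}, but we do not determine the exact values. The constructions of Section \ref{sec upper} use a compactness argument and we do not estimate their number of blocks. Their role is to show that the lower bounds are attained.
\end{remark}

\begin{thebibliography}{99}

\bibitem{alrv} E. Andruchow, G. Larotonda, L. Recht and A. Varela, \emph{A characterization of minimal Hermitian matrices}, Linear Algebra Appl. 436 (2012).

\bibitem{averkov} G. Averkov, \emph{Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization}, SIAM J. Appl. Algebra Geom. 3 (2019).

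\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BV} T. Bottazzi and A. Varela, \emph{Minimal compact operators, subdifferential of the maximum eigenvalue and semi-definite programming}, arXiv preprint, May 2024.

\bibitem{BV2} T. Bottazzi and A. Varela, \emph{Best approximants relative to a C$^*$-subalgebra, joint numerical range and subdifferentials}, arXiv:2604.16041.

\bibitem{BV3} T. Bottazzi and A. Varela, \emph{Characterizations of minimal Hermitian completions via moments and subdifferentials}, arXiv:2611.10323.

\bibitem{dmr} C. Dur\'an, L. Mata-Lorenzo and L. Recht, \emph{Metric geometry in homogeneous spaces of the unitary group of a C$^*$-algebra. Part I: minimal curves}, Adv. Math. 184 (2004).

\bibitem{fawzi1} H. Fawzi, \emph{On representing the positive semidefinite cone using the second-order cone}, Math. Program. 175 (2019).

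\bibitem{fawzi2} H. Fawzi, \emph{The set of separable states has no finite semidefinite representation except in dimension $3\times2$}, Comm. Math. Phys. 386 (2021).

\bibitem{GJ} J. Ch. Gilbert and C. Josz, \emph{Plea for a semidefinite optimization solver in complex numbers}, Optimization Online, 2017.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. 38 (2013).

\bibitem{LWW} T. Lee, Z. Wei and R. de Wolf, \emph{Some upper and lower bounds on PSD-rank}, Math. Program. 162 (2017); arXiv:1407.4308.

\bibitem{overton} M. L. Overton, \emph{On minimizing the maximum eigenvalue of a symmetric matrix}, SIAM J. Matrix Anal. Appl. 9 (1988).

\bibitem{saunderson} J. Saunderson, \emph{Limitations on the expressive power of convex cones without long chains of faces}, SIAM J. Optim. 30 (2020).

\bibitem{sch1} C. Scheiderer, \emph{Spectrahedral shadows}, SIAM J. Appl. Algebra Geom. 2 (2018).

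\bibitem{sch2} C. Scheiderer, \emph{Second-order cone representation for convex sets in the plane}, SIAM J. Appl. Algebra Geom. 5 (2021); arXiv:2004.04196.

\bibitem{wang} J. Wang, \emph{A more efficient reformulation of complex SDP as real SDP}, Optimization Online, 2023.

\end{thebibliography}

\end{document}
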